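# The size of honest confidence sets in high dimensional regression with a fixed design and unknown noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider sparse linear regression with $n$ observations, $p\gg n$ covariates, an unknown noise level $\sigma$, and a Gaussian design that is drawn once and then held fixed. We determine how small a confidence set that is honest over all $K$-sparse parameters can be at $S$-sparse ones. When the dimensions are powers of $n$, the optimal squared diameter is, up to a factor $n^{o(1)}$ and away from the points where $r$ changes,

$$\frac{\sigma^2}{n}\min\Big\{K,\ K^{1-1/r}(S+\sqrt p)^{1/r}\Big\},\qquad r=\Big\lceil\frac{\log(p/K)}{2\log(n/K)}\Big\rceil .$$

The exponent of this rate jumps infinitely many times as $K$ approaches $n$. None of these jumps occurs if $\sigma$ is known, or if coverage is averaged over the design. The rate is attained by a ball that costs $O(np)$ operations after the square-root lasso. The lower bound uses design-dependent priors whose first $2r-1$ cumulants imitate white noise.

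## 1 Introduction

We observe
$$Y=X\theta+\sigma\epsilon, \tag{1.1}$$
where $X$ is an $n\times p$ matrix with $p\gg n$, $\epsilon$ is standard Gaussian noise, and $\theta$ belongs to the set $l_0(K)$ of vectors with at most $K$ non-zero entries. If $X$ is a restricted isometry and $\theta\in l_0(S)$, the square-root lasso [2] has squared error $O(\sigma^2S\log(p)/n)$. It knows neither $S$ nor $\sigma$, and one matrix $X$ serves all $\theta$.

This paper asks for the corresponding statement about confidence sets. The set should cover every $\theta\in l_0(K)$ for the design that was actually observed. It should shrink when $\theta$ is sparser than $K$, be computable, and not use $\sigma$.

Carpentier [4] took up this programme for deterministic designs. The procedures there use $\sigma^2$, with the suggestion that an estimate may be substituted. We show that a fixed design together with an unknown noise level changes the answer, and we compute that answer for Gaussian designs.

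There is an infinite sequence of critical sparsities
$$K_j=n\,(n/p)^{1/(2j-1)},\qquad j=1,2,\dots$$
Below $K_1=n^2/p$, a quadratic statistic separates signal from noise. Above $K_1$, some sparse signals defeat it and one must go to order four. Above $K_2$ one must go to order six, and so on. Each transition beyond $\sqrt p$ multiplies the optimal diameter by a power of $n$. In particular, boundary cases aside, adaptive and honest confidence sets exist only in the window $\sqrt p\le S<K<n^2/p$, which is empty when $p>n^{4/3}$.

## 2 Literature review

Nickl and van de Geer [11] characterised adaptive confidence sets for random design and known $\sigma$. Carpentier [4] addressed computation and fixed designs. Carpentier and Verzelen [7] studied the associated sparsity tests, and Cai and Guo [3] studied loss estimation, both for random design.

Baraud [1] showed how strongly uncertainty about $\sigma$ affects confidence balls. Its effect on sparse detection is studied in [9, 16, 5]. For Gaussian random design, the quadratic statistics of [8, 17] detect a squared signal strength of order $\sqrt p/n$ without any sparsity. These guarantees concern a parameter chosen before the design is drawn. Verzelen [16] also treats fixed designs, in particular the most and least favourable ones. We know of no result giving the rate for a typical fixed design when $K>\sqrt p$.

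The closest earlier formula is for the sequence model $X\propto I_p$ with unknown variance. There Carpentier and Verzelen [6] found, through fourth moments, a separation rate that agrees up to logarithms with our case $r=2$.

| Noise level | Coverage | $n\cdot\text{diameter}^2/\sigma^2$ | Follows from |
|---|---|---|---|
| known | averaged or conditional | $\min\{K,S+\sqrt n\}$ | [11, 4] |
| unknown | averaged over $X$ | $\min\{K,S+\sqrt p\}$ | [16, 8, 17] |
| unknown | conditional on $X$ | $\min\{K,K^{1-1/r}(S+\sqrt p)^{1/r}\}$ | this paper |

*Table 1: Optimal size for a Gaussian design, up to factors $n^{o(1)}$.*

Several of our tools are borrowed: risk estimation on a held-out sample [14], trigonometric statistics [6], moment matching [10], Lindeberg replacement, and the cumulant expansion of Nourdin and Peccati [12]. The biased sampling in our prior is a form of Maurey's empirical method. The main new ingredient is the multi-stage construction of Appendix B.

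## 3 Setting

### 3.1 Assumptions on the noise and the design

**Assumption 3.1.** The noise is $\epsilon\sim\mathcal N(0,I_n)$, and $\sigma>0$ is unknown.

**Assumption 3.2.** The columns $X_1,\dots,X_p$ are drawn independently from $\mathcal N(0,I_n)$ and then held fixed.

The probability $\mathbb P_{\theta,\sigma}$ refers to the noise only. A statement holds *for most designs* if it holds on a set of matrices whose probability tends to one.

**Assumption 3.3.** We have $p=\lceil n^\gamma\rceil$, $K=\lceil n^\kappa\rceil$ and $S=\lceil n^s\rceil$, with $\gamma>1$ and $0\le s<\kappa<1$.

Put
$$r=\Big\lceil\frac{\gamma-\kappa}{2(1-\kappa)}\Big\rceil,\qquad \mathsf e=\min\Big\{\kappa,\ \Big(1-\frac1r\Big)\kappa+\frac{\max(s,\gamma/2)}r\Big\}. \tag{3.1}$$
We call $\kappa$ *critical* if the ratio defining $r$ is an integer, that is, if $\kappa=1-(\gamma-1)/(2j-1)$ for some $j\ge1$.

### 3.2 Adaptive and honest confidence sets

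Fix $\delta\in(0,1/3)$ and write $|C|_2$ for the Euclidean diameter of a set $C$.

**Definition 3.1.** Let $D(X)$ be the infimum of all $D$ for which some set $C_n=C_n(X,Y)$ satisfies
$$\inf_{\theta\in l_0(K),\,\sigma>0}\mathbb P_{\theta,\sigma}(\theta\in C_n)\ge1-\delta,\qquad \sup_{\theta\in l_0(S),\,\sigma>0}\mathbb P_{\theta,\sigma}\Big(|C_n|_2^2>\frac{\sigma^2D}n\Big)\le\delta. \tag{3.2}$$
The first condition is *honesty*. The set is *adaptive* if $D=O(S\log p)$.

## 4 Adaptive and honest confidence sets for $\theta$

### 4.1 Presentation of the confidence set

**Construction of the confidence set.** Write $\sin^{2r-2}b=\sum_{l=0}^{r-1}c_l\cos(2lb)$ and define
$$\psi(x)=\frac{c_0}2(x^2-1)+\sum_{l=1}^{r-1}\frac{c_l}{4l^2}\big(1-e^{2l^2}\cos(2lx)\big).$$
For $N\sim\mathcal N(0,1)$, the function $\Psi(b)=\mathbb E\psi(b+N)$ satisfies $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\sin^{2r-2}$. Hence
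$$\Psi(b)\asymp\min(b^2,b^{2r}). \tag{4.1}$$

> **Algorithm 1.** Parameters: $K$, $r$ and a sufficiently large constant $C_1$.
>
> 1. Compute the square-root lasso on the first half of the sample. Let $\hat\theta$ keep its $K$ largest entries in absolute value.
> 2. On the second half $(X',Y')$, compute $R=Y'-X'\hat\theta$ and $\hat\sigma^2=2\|R\|_2^2/n$.
> 3. Set $T=\sum_{j\le p}\psi(\langle X_j',R\rangle/\|R\|_2)$ and $U=\max(T,0)+\sqrt p$.
> 4. Return the ball $C_n$ with centre $\hat\theta$ and squared radius
> $$C_1\frac{\hat\sigma^2}n\min\{K\log p,\ U+K^{1-1/r}U^{1/r}\}.$$

The algorithm does not use $S$. Steps 2 to 4 cost $O(np)$ operations.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, with $\kappa$ not critical. For most designs, Algorithm 1 satisfies (3.2) with*
$$D=C\min\{K\log p,\ u+K^{1-1/r}u^{1/r}\},\qquad u=S\log p+\sqrt p,$$
*where $C$ and $C_1$ depend only on $\gamma,\kappa,\delta$.*

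### 4.2 Optimality

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold. For every $\eta>0$, most designs satisfy $D(X)\ge n^{\mathsf e-\eta}$. If $\kappa>\gamma/2$, then in addition $K^{1-1/r}p^{1/(2r)}/D(X)$ is bounded in probability.*

The proofs are in Appendices A and B.

**Main result.** Together the two theorems give the following.

**Theorem 4.3.** *Let Assumptions 3.1–3.3 hold.*

1. *If $\kappa$ is not critical, then $\log D(X)/\log n\to\mathsf e$ in probability.*
2. *If moreover $s<\gamma/2<\kappa$, then $D(X)$ is of exact order $K^{1-1/r}p^{1/(2r)}$ in probability.*
3. *For most designs, adaptive and honest sets exist if $s\ge\gamma/2$ and $\kappa<2-\gamma$. They do not exist if $s<\gamma/2$ or $\kappa>2-\gamma$.*

For example, take $p=n^{6/5}$ and $s=0$. Then $\mathsf e=0.6$ for $0.6\le\kappa<0.8$. At $\kappa=0.8$ the exponent jumps to $0.7$. It jumps again at $\kappa=14/15,\ 24/25,\ 34/35,\dots$

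**Discussion.** The formula has the following heuristic explanation. Let $v$ be the direction of $X\theta$ for a flat $K$-sparse $\theta$, and consider $\sum_j\mathrm{He}_{2r}(\langle X_j,v\rangle)$, where $\mathrm{He}_{2r}$ is the Hermite polynomial.

The support contributes about $K(n/K)^r$. The other columns contribute about $\sqrt p$ for a given $\theta$, but they can contribute about $-\sqrt{pK}$ when $\theta$ is chosen after $X$. Order $2r$ is therefore reliable when $(n/K)^{2r}>p/K$. If $\|X\theta\|_2^2=\sigma^2D$, the noise attenuates the sum by $(D/n)^r$. Comparing what remains, $K^{1-r}D^r$, with $S+\sqrt p$ gives the rate.

The proof of Theorem 4.2 produces parameters that are far from $l_0(S)$. It therefore also applies to the separated models of [11, 4]: when $\mathsf e>s$, removing the parameters within squared distance $\sigma^2n^{\mathsf e-1-\eta}$ of $l_0(S)$, other than $l_0(S)$ itself, does not restore adaptivity.

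**Conclusion.** For Gaussian designs we have found the exponent of the optimal diameter at all non-critical polynomial sparsities, and an implementable set that attains it. We have not determined the behaviour at the critical values, the exact logarithmic factors when $S>\sqrt p$ and $r\ge2$, or the rates for structured designs.

# Supplementary material

Throughout, $n$ is large and constants $c,C$ do not depend on $n$. We use Bernstein's inequality (scalar and matrix), Gaussian concentration and the usual singular value bounds [15], together with Gaussian hypercontractivity and the Poincaré inequality on the sphere.

## A Proof for Theorem 4.1

Here $X$ denotes the second half of the design and $n$ its number of rows. This only changes constants. For most designs,
$$\|X\|_{op}\le3\sqrt p,\qquad \max_j\big|\|X_j\|_2^2-n\big|\le C\sqrt{n\log p}, \tag{A.1}$$
and every submatrix $X_J$ with $|J|=2K$ has singular values in $[\sqrt n/2,2\sqrt n]$. Put $T(y)=\sum_j\psi(\langle X_j,y\rangle)$. Note that $\psi$ is even and $\psi''$ is bounded.

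**Lemma A.1.** *For most designs the following holds for all $|J|=2K$, all unit vectors $v$ in the span of $X_J$, and all $t$ with $E:=nt^2\le K\log^2p$. If $w$ is uniform on the unit sphere of $v^\perp$ and $y=tv+\sqrt{1-t^2}\,w$, then with probability at least $1-\delta/4$,*
$$c\min(E,K^{1-r}E^r)-C\sqrt p\le T(y)\le C(E+\sqrt p).$$

*Proof.* **Step 1: Reduction to a net.** Under (A.1), $T$ is $Cp$-Lipschitz on the sphere. Coupling nearby $v$ by a rotation, it suffices to treat a $p^{-2}$-net of pairs $(v,t)$ for each $J$, chosen as a function of $X_J$. There are $e^{O(K\log p)}$ triples $(J,v,t)$.

Fix one triple and condition on $X_J$. We may discard events of probability $O(e^{-x})$, where $x=C_0K\log p=o(n)$ and $C_0$ is large.

**Step 2: The mean over $w$.** Let $z_j=\langle X_j,v\rangle$ and $\Psi_t(z)=\mathbb E\psi(tz+\sqrt{1-t^2}N)$. The explicit form of $\psi$ gives
$$\Psi_t(z)=\sum_{i\ge0}\frac{(-t^2/2)^i}{i!}\Psi^{(2i)}(tz).$$
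For $i\ge1$ we have $|\Psi^{(2i)}(b)|\le C^i\min(|b|,1)^{(2r-2i)_+}$. Young's inequality and (4.1) yield
$$|\Psi_t(z)-\Psi(tz)|\le\tfrac12\Psi(tz)+Ct^{2r}. \tag{A.2}$$

We have $\sum_{j\in J}(tz_j)^2\asymp E$. Split this sum according to whether $|tz_j|\le1$, and apply Hölder's inequality to the small terms. This gives
$$c\min(E,K^{1-r}E^r)-CKt^{2r}\le\sum_{j\in J}\Psi_t(z_j)\le CE. \tag{A.3}$$

For $j\notin J$ the variables $\Psi_t(z_j)$ are independent and centred. By (A.2) they are bounded below by $-Ct^{2r}$. In absolute value they are bounded both by $Ct^{2r}(1+z_j^{2r})$ and by $Ct^2(1+z_j^2)$. Bernstein's inequality, in its one-sided form for the lower tail, gives
$$-Ct^{2r}\sqrt{px}\le\sum_{j\notin J}\Psi_t(z_j)\le Ct^{2r}\sqrt{px}+Ct^2x. \tag{A.4}$$
Here $t^2x\le E$. Since $\kappa$ is not critical, $2r(1-\kappa)>\gamma-\kappa$, and therefore
$$t^{2r}(K+\sqrt{px})\le(\log p)^{C}\sqrt{\frac pK}\Big(\frac Kn\Big)^r\min(E,K^{1-r}E^r)=o\big(\min(E,K^{1-r}E^r)\big). \tag{A.5}$$

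It remains to bound $e_j=\mathbb E_w\psi(\langle X_j,y\rangle)-\Psi_t(z_j)$. Let $w_1$ be a coordinate of $w$ in $v^\perp$. The function $u\mapsto\mathbb E\psi(tz+\sqrt{1-t^2}\,uw_1)$ has derivative at most $Cu/n$ in absolute value. Also $N$ has the law of $\chi_{n-1}w_1$. Hence
$$|e_j|\le\frac Cn\Big(\big|\|X_j\|_2^2-z_j^2-(n-1)\big|+\sqrt n\Big).$$
By (A.1), $\sum_{j\in J}|e_j|\le CK\sqrt{\log(p)/n}+C\le C\sqrt p$. For $j\notin J$ the $e_j$ are independent and centred, with sub-exponential norm at most $C/\sqrt n$. Their sum is thus at most $C\sqrt{px/n}\le C\sqrt p$ in absolute value.

**Step 3: Fluctuations over $w$.** By the Poincaré inequality, the part of $T(y)$ indexed by $J$ has variance at most $C\|X_J\|_{op}^4/n\le Cp$.

Let $\mathcal V(X_{J^c})$ be the standard deviation over $w$ of the remaining part. Then $\mathbb E\mathcal V^2\le p\,\mathbb E\psi(N)^2$. We claim that $\mathcal V$ is $C\sqrt{p/n}$-Lipschitz on the convex set $\{\|X_{J^c}\|_{op}\le3\sqrt p\}$.

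The derivative of the remaining part in a direction $M$ with $\|M\|_F=1$ is
$$t\sum_{j\notin J}\psi'(\langle X_j,y\rangle)\langle M_j,v\rangle+\sqrt{1-t^2}\sum_{j\notin J}\psi'(\langle X_j,y\rangle)\langle M_j,w\rangle .$$
The first term is $C\sqrt p$-Lipschitz in $w$, so its standard deviation is at most $C\sqrt{p/n}$. The second is at most $C\sqrt p\,\|M^\top w\|_2$ in absolute value, so its $L^2$ norm obeys the same bound. This proves the claim.

Gaussian concentration around the median, applied to a Lipschitz extension of $\mathcal V$, gives $\mathcal V\le C\sqrt p+C\sqrt{px/n}\le C\sqrt p$. Chebyshev's inequality and Step 2 finish the proof. ∎

**Conclusion.** For most designs the first half satisfies the restricted eigenvalue condition of order $K$ [13]. By [2], for every $1\le S'\le K$ and $\theta\in l_0(S')$, the square-root lasso then has squared error at most $C\sigma^2S'\log(p)/n$ with probability at least $1-\delta/4$. Keeping its $K$ largest entries at most doubles the error.

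Condition on this event and let $h=\theta-\hat\theta\in l_0(2K)$. Let $v=Xh/\|Xh\|_2$, chosen arbitrarily in some span of $X_J$ if $h=0$. Then $R/\|R\|_2$ has the form of Lemma A.1, with $t=(\|Xh\|_2+\sigma\langle\epsilon,v\rangle)/\|R\|_2$ independent of $w$.

With probability at least $1-\delta/4$ we have $|\langle\epsilon,v\rangle|\le C$ and $\hat\sigma\asymp\sigma$. On that event,
$$E\le CS'\log p,\qquad n\|h\|_2^2\le C\hat\sigma^2(E+1).$$
Taking $S'=K$, the lower bound of Lemma A.1 gives $E\le C(U+K^{1-1/r}U^{1/r})$, which proves honesty. Taking $S'=S$, its upper bound gives $U\le C(S\log p+\sqrt p)$, which bounds the diameter. ∎

## B Proof for Theorem 4.2

We build $\theta$ by adding small jumps one at a time. A polynomial $Q$ records the cumulants that later jumps must still supply. Each stage converts the terms of $Q$ into terms of lower degree, plus much smaller remainders. The linear term is supplied by biasing the signs of the jumps.

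### Step 0: Tensor estimates

A *flattening* of a tensor $A\in(\mathbb R^n)^{\otimes i}$ is the matrix obtained by splitting its indices into two non-empty groups. Let $\|A\|_*$ be the largest operator norm of a flattening, with $\|A\|_*=0$ if $i=1$. For $i\ge2$,
$$\|A\|_*\le\|A\|_F\le\sqrt n\|A\|_*.$$
Symmetrisation increases neither norm.

We write polynomials as $Q(\zeta)=\sum_i\langle Q_i,\zeta^{\otimes i}\rangle$ with $Q_i$ symmetric. The norm $|Q|=\sum_i\|Q_i\|_F$ is submultiplicative. We put $Q(\partial)f=\sum_i\langle Q_i,\nabla^if\rangle$, and $[\cdot]_d$ denotes truncation of a power series at degree $d$. The Hermite tensors are defined by
$$e^{\langle x,\zeta\rangle-\|\zeta\|_2^2/2}=\sum_i\frac{\langle\mathrm{He}_i(x),\zeta^{\otimes i}\rangle}{i!}.$$

All orders and degrees below are bounded independently of $n$. We write $Z\prec z$ if, for all fixed $\eta',C'>0$, we have $\mathbb P(Z>n^{\eta'}z)\le n^{-C'}$ for large $n$.

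**Lemma B.1.** *If $A$ and $B$ are contracted along at least one index, and each keeps a free index, then the result has $*$-norm at most $\|A\|_*\|B\|_*$.*

*Proof.* Split the free indices into inputs and outputs. After transposing if necessary, $A$ has an input and $B$ has an output. The flattening is then $(B\otimes\mathrm{Id})(A\otimes\mathrm{Id})$, with the contracted indices as outputs of $A$ and inputs of $B$. ∎

**Lemma B.2.** *Let $Z_1,\dots,Z_N$, with $N\le p$, be tensor-valued polynomials in independent standard Gaussian vectors. Suppose $\mathbb E\|Z_j\|_F^2\le C$, and $\mathbb E\|Z_ju\|_2^2\le\lambda$ for every flattening and unit vector $u$. Then $Z=\sum_j(Z_j-\mathbb EZ_j)$ satisfies $\|Z\|_F\prec\sqrt N$ and $\|Z\|_*\prec1+\sqrt{N\lambda}$.*

*Proof.* Hypercontractivity gives the first bound, and also $\max_j\|Z_j\|_F\prec1$. Truncating at $\|Z_j\|_F\le n^{\eta'}$ changes the means by less than any negative power of $n$. Apply the matrix Bernstein inequality to each flattening. ∎

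Let $H_i$ be the average of $\mathrm{He}_i(X_j)$ over $p'\asymp p$ columns. Since $\mathbb E\langle\mathrm{He}_i(X_j),A\rangle^2\le i!\|A\|_F^2$, the lemma applies to $n^{-i/2}\mathrm{He}_i(X_j)$ with $\lambda=C/n$. For $i\ge2$ this gives
$$\mathbb E\|H_i\|_F\le\frac{Cn^{i/2}}{\sqrt p},\qquad\|H_i\|_F\prec\frac{n^{i/2}}{\sqrt p},\qquad\|H_i\|_*\prec\frac{n^{(i-1)/2}}{\sqrt p}. \tag{B.1}$$

For an integer $k\le n$, to be fixed in Step 2, put $\|A\|_{(k)}=\max(\|A\|_*,\|A\|_F/\sqrt k)$.

**Lemma B.3.** *Let $A_1,\dots,A_l$ have order at least two and $\|A_a\|_{(k)}\le1$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors with $N\le k$, and let $|b_j|\le C$. Put $Z_j=\bigotimes_{a\le l}(A_ag_j/\sqrt k)$, where $A_ag_j$ is the contraction along one index. Then $\|\sum_jb_jZ_j\|_{(k)}\prec1$.*

*Proof.* Write $M_a=A_ag_j/\sqrt k$, so that $\mathbb E\|M_a\|_F^2\le1$. In any flattening of $Z_j$, some factor $M_a$ has an input index. For a unit vector $u$,
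$$\|Z_ju\|_2\le\|(M_a\otimes\mathrm{Id})u\|_2\prod_{a'\ne a}\|M_{a'}\|_F,\qquad\mathbb E\|(M_a\otimes\mathrm{Id})u\|_2^2\le\frac{\|A_a\|_*^2}k.$$
By Hölder's inequality and hypercontractivity, Lemma B.2 applies with $\lambda=C/k$. It remains to show $\|\mathbb EZ_j\|_{(k)}\le C/k$.

The mean vanishes for odd $l$. A contraction of two of the $A_a$ along one index has $*$-norm at most $1$ by Lemma B.1, and Frobenius norm at most $\sqrt k$. This settles $l=2$. For even $l\ge4$, Wick's formula gives $\|\mathbb EZ_j\|_F\le Ck^{-l/4}\le C/k$. ∎

### Step 1: Random vectors with prescribed cumulants

**Lemma B.4.** *For every $d\ge2$ there is $c_d>0$ with the following property. Let $\tau_0\in(0,1)$. Let $\mathcal Q$ be the convex set of polynomials of degree at most $d$ with $Q(0)=0$ and $\|Q_i\|_*\le c_d\tau_0^i$. There are random vectors $(W_Q)_{Q\in\mathcal Q}$, with $W_0\sim\mathcal N(0,\tau_0^2I)$, such that*
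$$\Big|\frac d{dt}\mathbb Ef(W_{Q+tR})-\mathbb E\,R(\partial)f(W_{Q+tR})\Big|\le C\sqrt n\,\tau_0^{d+1}\sup\|\nabla^{d+1}f\|_F$$
*whenever $Q,Q+R\in\mathcal Q$, $t\in[0,1]$, and $f$ is smooth with bounded derivatives.*

*Proof.* Let $g\sim\mathcal N(0,I_n)$. For symmetric tensors $B=(B_2,\dots,B_d)$ with $\|B\|:=\max_i\|B_i\|_*\le1$, define the random vector
$$U=g+\sum_{i=2}^dB_i[\mathrm{He}_{i-1}(g)],$$
where brackets denote contraction. Let $\dot U$ be its derivative in a direction $\dot B$.

For a tensor-valued polynomial $F=\sum_qF_q[\mathrm{He}_q(g)]$, put $\Gamma F=\sum_{q\ge1}F_q[\nabla U\otimes\mathrm{He}_{q-1}(g)]$. The coordinate index of $U$ is left free, so $\Gamma F$ has one more index than $F$. Gaussian integration by parts gives
$$\mathbb E\langle F-\mathbb EF,\Phi(U)\rangle=\mathbb E\langle\Gamma F,\nabla\Phi(U)\rangle.$$
Iterating as in [12], and using $\mathbb E\dot U=0$,
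$$\mathbb E\langle\dot U,\nabla f(U)\rangle=\sum_{i=2}^d\langle\mathbb E\Gamma^{i-1}\dot U,\mathbb E\nabla^if(U)\rangle+\mathbb E\langle\Gamma^d\dot U,\nabla^{d+1}f(U)\rangle. \tag{B.2}$$

Let $\mathcal K_i(B)$ be the $i$-th cumulant tensor of $U$ divided by $i!$, minus its value at $B=0$. Apply (B.2) to complex exponentials and compare Taylor coefficients at frequency zero. This shows that the derivative of $\mathcal K_i$ in the direction $\dot B$ is the symmetrisation of $\mathbb E\Gamma^{i-1}\dot U$.

By the product formula for Hermite tensors, each Hermite coefficient of $\Gamma F$ is a bounded linear combination of contractions of a coefficient of $F$ with a coefficient of $U$. At least one index is contracted, and both tensors keep a free index. Lemma B.1 and $\|I_n\|_*=1$ therefore have two consequences.

First, all coefficients of $\Gamma^d\dot U$ have $*$-norm at most $C\|\dot B\|$, so $\mathbb E\|\Gamma^d\dot U\|_F\le C\sqrt n\|\dot B\|$.

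Second, $\mathbb E\Gamma^{i-1}\dot U$ equals $\dot B_i$ at $B=0$, and in general differs from it by at most $C\|B\|\|\dot B\|$ in $*$-norm. By the contraction mapping theorem, $\mathcal K$ has a $C^1$ inverse on a ball of radius $c_d$ independent of $n$, and the derivative of this inverse has norm at most $2$.

Take $B=\mathcal K^{-1}((Q_i/\tau_0^i)_{2\le i\le d})$ and $W_Q=Q_1+\tau_0U$. The claim is (B.2) applied to $f(Q_1+\tau_0\,\cdot)$, together with the derivative of the shift $Q_1$. ∎

Fix a test $\varphi:\mathbb R^n\to[0,1]$. For $\nu\in[1/2,1]$ let $f_\nu(x)=\mathbb E\varphi(x+\sqrt\nu g)$. Bessel's inequality gives $\|\nabla^if_\nu\|_F^2\le2^ii!$ everywhere. Define
$$\mathcal F(x,\nu,Q)=\mathbb Ef_\nu(x+W_Q),\qquad\mathcal L(R)=\mathbb E\,R(\partial)f_\nu(x+W_Q),$$
with $\mathcal F=0$ if $Q\notin\mathcal Q$. Then $|\mathcal L(R)|\le C|R|$.

Suppose $Q,Q+R\in\mathcal Q$ and $\nu-\beta^2\ge1/2$. Put $Z(\zeta)=\langle y,\zeta\rangle-\beta^2\|\zeta\|_2^2/2+R(\zeta)$, and assume $\|Z_i\|_F\le\alpha^i$ for all $i$, with $\alpha\le1/2$. Then
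$$\mathcal F(x+y,\nu-\beta^2,Q+R)=\mathcal L([e^Z]_d)+O(\alpha^{d+1}+\sqrt n\,\tau_0^{d+1}). \tag{B.3}$$

To see this, let $\Phi_l(t)=\mathbb E\,Z(\partial)^lf_{\nu-t\beta^2}(x+ty+W_{Q+tR})$. Lemma B.4 and the heat equation give $\Phi_l'=\Phi_{l+1}+O(\sqrt n\,\tau_0^{d+1})$. Also $\Phi_{d+1}=O(\alpha^{d+1})$. Integrate $d+1$ times, and note that $|\sum_{l\le d}Z^l/l!-[e^Z]_d|=O(\alpha^{d+1})$.

### Step 2: Choice of the parameters

Fix a small $\eta>0$ and an integer $d\ge\max(2r,4/\eta)$. By (3.1),
$$b=\min\Big\{\frac{\gamma-1}2,\ \frac{\gamma-\kappa}2-(r-1)(1-\kappa)\Big\}>0.$$
Put $\omega=n^{-b}$, $b'=b/(2d^2)$, $L=\lceil1/b'\rceil$ and $k=\lfloor K/L\rfloor$. Then
$$\sqrt{n/p}\le C\omega,\qquad\sqrt{k/p}\,(n/k)^{r-1}\le C\omega. \tag{B.4}$$

Let $\pi$ put mass $1/(4d)$ on each of $\pm1,\dots,\pm d$. We define two symmetric probability measures $\pi_0,\pi_1$ and an amplitude $a$. In both cases the missing mass is placed at zero.

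**Case I.** Take $\pi_0=\delta_0$, $\pi_1=\pi$ away from zero, and $a=\min\{n^{-\eta},(c_*\sqrt p/k)^{1/(2r)}\}$ for a small constant $c_*$.

**Case II.** Put $A=(K/S)^{1/(2r)}n^\eta$ and $a=n^{-\eta}/A$. A Vandermonde system gives a symmetric signed measure $\lambda$ on $\{\pm A,\dots,\pm dA\}$ with the same moments of orders $2r,\dots,d$ as $\pi$, and with total variation $O(A^{-2r})$. Away from zero, take $\pi_0=\lambda^+$ and $\pi_1=\pi+\lambda^-$. These have equal moments of orders $2r,\dots,d$ and bounded moments of lower order.

Another Vandermonde system gives a bounded odd function $m$, supported on $\{\pm1,\dots,\pm d\}$, with
$$\int m(\xi)\xi^i\,d\pi_1(\xi)=\mathbf 1\{i=1\},\qquad0\le i\le d. \tag{B.5}$$

### Step 3: The two priors

There are $L$ stages $\ell=0,\dots,L-1$, each with $k$ steps and its own block of $\lfloor p/L\rfloor$ columns. Stage $\ell$ has scale
$$\tau=\tau_\ell=a\sqrt{k/n}\;n^{-b'\ell}.$$
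Start from $\theta=0$ and $\sigma^2=1$. A step draws a column $j$ of the block and a mark $\xi$. It adds $\beta=\tau\xi/\sqrt k$ to $\theta_j$ and subtracts $\beta^2$ from $\sigma^2$. Since $|\beta|\sqrt n\le dn^{-\eta}$, the final values always satisfy $\theta\in l_0(K)$ and $\sigma^2=1-o(1)$.

Under the **null prior** the steps are independent, with $j$ uniform and $\xi\sim\pi_0$.

The **alternative prior** also updates a polynomial $Q$, initially zero. Let $Q^\circ$ be its value at the start of the current stage, and let $H_i$ be computed on the current block. Define
$$V(\zeta)=\sum_{i=1}^dQ_i^\circ[\zeta^{\otimes(i-1)}],\qquad\text{so that }\langle\zeta,V(\zeta)\rangle=Q^\circ(\zeta),$$
$$G(\zeta)=\langle\zeta,(I+H_2)V(\zeta)\rangle+k\sum_{i=2}^{2r-2}\frac{\mathbb E_{\pi_1}\beta^i-\mathbb E_{\pi_0}\beta^i}{i!}\langle H_i,\zeta^{\otimes i}\rangle.$$
At each step a fair coin selects one of two moves.

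* **Linear move.** Draw $(j,\xi)$ with density $1+2m(\xi)\langle X_j,V(0)\rangle/(\tau\sqrt k)$ with respect to $\text{uniform}\otimes\pi_1$. If this function takes a negative value, use density $1$ instead. Subtract $G/k$ from $Q$.
* **Nonlinear move.** Draw $(j,\xi)$ from $\text{uniform}\otimes\pi_1$. Add $[\log(1+P)]_d-G/k$ to $Q$, where
$$P(\zeta)=\frac{2m(\xi)}{\tau\sqrt k}\langle X_j,V(\zeta)-V(0)\rangle.$$

### Step 4: The polynomial $Q$ stays small

In this step probabilities include the draw of $X$. Put $N_i(Q)=\tau^{-i}\|Q_i\|_{(k)}$ and $\omega_i=\omega n^{b'd(d+1-i)}$. Thus $\omega_{d+1}=\omega$ and $\omega_1^2=\omega$. We prove by induction on the stage that
$$N_i(Q)\prec\omega_i\qquad(1\le i\le d) \tag{B.6}$$
at every step.

Suppose this holds for $Q^\circ$, which is independent of the current block. After $t$ steps of the stage,
$$Q=\Big(1-\frac tk\Big)Q^\circ-\frac tk(G-Q^\circ)+\sum_{\text{nonlinear moves}}[\log(1+P)]_d.$$
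By (B.1), (B.4) and Lemma B.1, $N_i(G-Q^\circ)\prec\omega$.

The indices and marks of the nonlinear moves are independent of $X$, so we may condition on them. Each index occurs $\prec1$ times. These moves therefore split into $\prec1$ classes, each with distinct columns, and Lemma B.3 applies to every power of $P$ in each class.

The degree $i$ part of $P$ involves only $Q^\circ_{i+1}$. Hence $N_i(\sum P)\prec\omega_{i+1}$, while $N_i(\sum P^l)\prec\omega_1^l\le\omega$ for $l\ge2$. This proves (B.6) during the stage.

At $t=k$ the term $Q^\circ$ has disappeared, so $N_i(Q)\prec\omega_{i+1}$. Passing to the scale $\tau_{\ell+1}$ multiplies $N_i$ by at most $n^{b'd}=\omega_i/\omega_{i+1}$. This closes the induction. Since $\tau_L\le1/n$, the final polynomial satisfies
$$|Q|\prec\sqrt k/n. \tag{B.7}$$

Hypercontractivity and a union bound also give, uniformly over all possible moves of a stage,
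$$|\langle X_j,V(0)\rangle|\prec\omega_1\tau\sqrt k,\qquad\big\|([\log(1+P)]_d)_i\big\|_F\prec\omega_1\tau^i,\qquad\|G_i\|_F\prec\omega_1\tau^i\sqrt k. \tag{B.8}$$
Consequently, except with probability smaller than any negative power of $n$, three things hold at every step. The density of the linear move is positive. The current $Q$ and all its possible successors lie in $\mathcal Q$. Every possible step satisfies the hypotheses of (B.3), with $y=\beta X_j$ and $\alpha=n^{-\eta/2}$.

### Step 5: The two mixtures are close

Let $\mathbb P_0^X$ and $\mathbb P_1^X$ be the laws of $Y$ under the two priors. For $0\le t\le Lk$, run the first $t$ steps under the alternative prior and the rest under the null prior. Set
$$h_t=\mathbb E\big[\mathcal F(X\theta,\sigma^2-\tau_0^2,Q)\,\big|\,X\big].$$
Then $h_0=\int\varphi\,d\mathbb P_0^X$. By (B.7) and Lemma B.4, $h_{Lk}-\int\varphi\,d\mathbb P_1^X$ tends to zero in mean, uniformly in $\varphi$.

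To compare $h_t$ with $h_{t-1}$, condition on all steps except step $t$, and expand both by (B.3) around the same point. Define
$$\Lambda=k\sum_{i=2}^d\frac{\mathbb E_{\pi_0}\beta^i}{i!}\langle H_i,\zeta^{\otimes i}\rangle,\qquad M=k\sum_{i=2r}^d\frac{\mathbb E_{\pi_1}\beta^i-\mathbb E_{\pi_0}\beta^i}{i!}\langle H_i,\zeta^{\otimes i}\rangle.$$
Up to degree $d$, the mean of $e^Z$ over a null step is $1+\Lambda/k$. Over an alternative step it is
$$e^{-G/k}\,\mathbb E_{\text{uniform}\otimes\pi_1}\Big[e^{\beta\langle X_j,\zeta\rangle-\beta^2\|\zeta\|_2^2/2}\Big(1+\frac{m(\xi)\langle X_j,V(\zeta)\rangle}{\tau\sqrt k}\Big)\Big]=e^{-G/k}\Big(1+\frac{\Lambda+G+M}k\Big).$$
The equality uses (B.5) and the fact that the block average of $X_jX_j^\top$ is $I+H_2$.

The two means differ by $M/k$ plus a polynomial of norm $O\big((|G|+|\Lambda|+|M|)^2/k^2\big)$. By (B.1) and (B.8), $|\Lambda|+|M|\prec k/\sqrt p$ and $|G|\prec\tau_0\sqrt k$. Summed over all steps, these second-order errors are $\prec k/p+\tau_0^2$, which is polynomially small. The remainders in (B.3) sum to $o(1)$ because $d\ge4/\eta$. The exceptional events of Step 4 contribute $o(1)$ because $0\le\mathcal F\le1$.

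In Case II, $M=0$. In Case I, (B.1) gives $\mathbb E|M|\le Cka^{2r}/\sqrt p\le Cc_*$. None of these bounds depends on $\varphi$. Therefore
$$\mathbb E_X\,\mathrm{TV}(\mathbb P_0^X,\mathbb P_1^X)\le\begin{cases}Cc_*+o(1)&\text{in Case I},\\ o(1)&\text{in Case II},\end{cases} \tag{B.9}$$
with $C$ independent of $c_*$.

### Step 6: Conclusion

Under the null prior, $\theta=0$ in Case I. In Case II the expected number of non-zero jumps is $O(KA^{-2r})=o(S)$. In both cases $\theta\in l_0(S)$ with probability $1-o(1)$.

Under the alternative prior the first stage has $V=0$, so its steps are independent and do not depend on $X$. Since $k/p\to0$, with probability $1-o(1)$ at least $k/4$ columns are drawn exactly once and have $|\xi|\ge1$. As $S=o(k)$, this gives
$$\inf_{u\in l_0(S)}\|\theta-u\|_2^2\ge\frac{\tau_0^2}8=\frac{ka^2}{8n}.$$

Suppose that $C_n$ satisfies (3.2) with $D<ka^2/8$. Consider the event that $C_n$ meets $l_0(S)$ and $|C_n|_2^2\le D/n$. Since $\sigma\le1$, it has probability at least $1-2\delta-o(1)$ under $\mathbb P_0^X$. Under the alternative prior it forces $\theta\notin C_n$ up to an event of probability $o(1)$, so it has probability at most $\delta+o(1)$ under $\mathbb P_1^X$. Hence $\mathrm{TV}(\mathbb P_0^X,\mathbb P_1^X)\ge1-3\delta-o(1)$.

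By (B.9) and Markov's inequality, $\mathbb P(D(X)<ka^2/8)$ is at most $Cc_*+o(1)$ in Case I, and is $o(1)$ in Case II. Finally,
$$ka^2\asymp\min\{Kn^{-2\eta},\ c_*^{1/r}K^{1-1/r}p^{1/(2r)}\}\ \text{ in Case I},\qquad ka^2\asymp K^{1-1/r}S^{1/r}n^{-4\eta}\ \text{ in Case II}.$$
Use Case I if $s\le\gamma/2$ and Case II otherwise. Since $\eta$ and $c_*$ are arbitrary, the first assertion follows. For the second, fix $\eta<(\kappa-\gamma/2)/(2r)$. The minimum in Case I is then attained by its second term, and we let $c_*\to0$. ∎
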